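\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\Ball}{\mathcal B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MV}{MV}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Backward stable solution of polynomial and Chebyshev systems in fixed
dimension, in time nearly linear in Kushnirenko's bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A system of $d$ Laurent polynomials in $d$ variables, whose exponents span a
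$d$-dimensional polytope $P$, has at most $V=d!\vol(P)$ isolated zeros in the
torus $(\CC^*)^d$. Let $d$ be fixed, and let the exponents and the
floating-point coefficients have $b$ bits. We give a deterministic algorithm
that changes each coefficient by a relative amount at most $2^{-b}$ and
isolates all the zeros of the modified system in the torus. It uses
$Vb^{O(1)}$ bit operations, with an exponent depending on $d$, and needs no
assumption of genericity or conditioning. When all the Newton polytopes are
equal, it returns exactly $V$ zeros, so the cost per zero is polynomial in $b$.
Within the same bound, we isolate every zero of the unmodified system in the
torus whose condition number is at most $2^b$. For $d$ real Chebyshev series of
degree $n<2^b$ in each variable, we compute the $d!\,n^d$ complex solutions of
a normwise nearby system in $n^db^{O(1)}$ bit operations.
\end{abstract}

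\section{Introduction}

Kushnirenko proved in 1976 that a system of Laurent polynomials
\begin{equation}\label{eq:system}
  f_i(z)=\sum_{\alpha\in A_i}a_{i\alpha}z^\alpha,\qquad
  A_i\subset\ZZ^d,\quad 1\le i\le d,
\end{equation}
has at most $V=d!\vol(P)$ isolated zeros in $(\CC^*)^d$, where $P$ is the
convex hull of $A_1\cup\dots\cup A_d$~\cite{K76}. For generic coefficients, the
number of zeros is the mixed volume $\MV(P_1,\dots,P_d)$ of the convex hulls
$P_i$ of the $A_i$, which equals $V$ when every $P_i$ is $P$~\cite{B75}. We
assume throughout that $P$ has dimension $d$. It then contains at most $V+d$
lattice points, so the input and the output both consist of $O(V)$ numbers. The
question is whether the system can be solved in about that time.

In one variable this is well understood. Ledoux and Moroz~\cite{LM19} combined
subdivision with a ball arithmetic version of Clenshaw's recurrence. On random
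Chebyshev series of degree $n$ they measured a running time near $n^{1.67}$,
against $n^{2.39}$ for an eigenvalue solver. Moroz~\cite{M21} later proved a
quasi-linear bound for well-conditioned polynomials, by computing many local
approximations of small degree at once with the FFT. Imbach and
Moroz~\cite{IM23} extended this to floating-point coefficients, using rings
read off the Newton polygon and cut into angular sectors.

In several variables, eigenvalue methods~\cite{MTV18} use matrices of order at
least the number of zeros, and the common resultant versions can be numerically
unstable~\cite{NT16}. Structured matrices bring the arithmetic cost of some
tasks down to about the square of this number~\cite{MPR03}. Generic dense
systems can be solved exactly in time close to the size of a rational
parametrization~\cite{HL21}, but that size is of order $V^2$ bits. Homotopy
methods~\cite{HS95,Ma19,L20} evaluate the system separately along each path,
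which also costs at least $V^2$ for all the zeros of a dense system. The
subdivision solver of~\cite{P24} works well in practice for the real zeros of
Chebyshev systems. We know of no earlier bit complexity bound nearly linear in
$V$ for any $d\ge2$. Products of the univariate pieces do not give one.

\begin{example}\label{ex:product}
The Newton polygon of $1+z_1^n+z_2^n$ has $V=n^2$. The last two terms have the
same modulus on the three-dimensional set $1\le|z_1|=|z_2|\le2$. If
$\log(z_1^n/z_2^n)$ varies by $O(1)$ on a product of two sectors meeting this
set, then both sectors have diameter $O(1/n)$. Covering the set takes
$\Omega(n^3)$ such products.
\end{example}

We replace the sectors by pieces adapted to the dominant terms. From now on $d$
is fixed, and all implied constants, including those in exponents, may depend
on $d$. Time is counted in bit operations on a random access machine. A
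\emph{$b$-bit floating-point number} is $(p+\ii q)2^m$ with integers
$|p|,|q|,|m|<2^b$. We call~\eqref{eq:system} a \emph{$b$-bit system} if the
$A_i$ are nonempty, their points have coordinates of absolute value less than
$2^b$, and the $a_{i\alpha}$ are nonzero $b$-bit floating-point numbers. In
particular $\log V=O(b)$.

A \emph{zero} of a Laurent system always means a zero in $(\CC^*)^d$. We write
$z_j=e^{w_j}$, with $w$ taken modulo $2\pi\ii\ZZ^d$. To \emph{isolate} a zero
is to return a ball in the coordinates $w$, of radius at most $2^{-b}$, that
contains this zero and no other. This gives each $z_j$ with relative error
$O(2^{-b})$. The main result holds for every input, even one with multiple
zeros or with infinitely many.

\begin{theorem}\label{thm:backward}
Let $d$ be fixed. Given a $b$-bit system with $\dim P=d$, a deterministic
algorithm does the following in time $Vb^{O(1)}$. It computes real numbers
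$0\le\varepsilon_{i\alpha}\le2^{-b}$ such that the system
\[
  \tilde f_i(z)=\sum_{\alpha\in A_i}(1+\varepsilon_{i\alpha})\,
  a_{i\alpha}z^\alpha,\qquad 1\le i\le d,
\]
has exactly $\MV(P_1,\dots,P_d)$ zeros, all simple, and it isolates all of
them. If the coefficients are real, it also determines which of these zeros are
real.
\end{theorem}

When all the $P_i$ are equal there are $V$ zeros to write down, so the bound is
optimal up to the factor $b^{O(1)}$. For instance, if all monomials of total
degree at most $n$ are present, we obtain the $n^d$ zeros of $\tilde f$ in time
$n^db^{O(1)}$.

The second result concerns the unmodified system. The \emph{condition number}
of a simple zero $z$ is $\|J^{-1}S\|$, where $J=(z_j\partial_jf_i(z))_{i,j}$
and $S=\diag(\sum_\alpha|a_{i\alpha}z^\alpha|)$. For $d=1$ this is the relative
condition number used in~\cite{IM23}.

\begin{theorem}\label{thm:forward}
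Let $d$ be fixed. Given a $b$-bit system $f$ with $\dim P=d$, a deterministic
algorithm isolates, in time $Vb^{O(1)}$, a set of simple zeros of $f$ that
includes every zero of condition number at most $2^b$.
\end{theorem}

The third result treats the problem of~\cite{LM19} in $d$ variables. Let
\begin{equation}\label{eq:cheb}
  p_i(x)=\sum_{\alpha\in\{0,\dots,n\}^d}c_{i\alpha}\,
  T_{\alpha_1}(x_1)\cdots T_{\alpha_d}(x_d),\qquad
  \|p_i\|=\max_\alpha|c_{i\alpha}|.
\end{equation}

\begin{theorem}\label{thm:cheb}
Let $d$ be fixed and $1\le n<2^b$. Let $p_1,\dots,p_d$ be nonzero, with real
$b$-bit floating-point coefficients. In time $n^db^{O(1)}$, a deterministic
algorithm computes real corrections of size at most $2^{-b}\|p_i\|$ to the
coefficients $c_{i\alpha}$ with $\alpha\in\{0,n\}^d$, such that the corrected
system has exactly $d!\,n^d$ solutions in $\CC^d$, all simple. It computes each
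of these solutions with error at most $2^{-b}\max(1,|x_j|)$ on $x_j$, and it
determines which ones lie in $[-1,1]^d$.
\end{theorem}

These are complexity results, and the algorithms have not been implemented. The
exponent of $b$ is large and grows with $d$. For $d=1$,
Theorem~\ref{thm:forward} is known with a better dependence on
$b$~\cite{IM23}. When the $P_i$ differ, our cost is governed by $V$, which may
be much larger than the mixed volume.

Section~\ref{sec:evaluate} covers the relevant part of the torus by
$Vb^{O(1)}$ polydiscs and computes approximations of degree $b^{O(1)}$ on all
of them. The use of the FFT there follows~\cite{M21,IM23}. The cells are
relatives of the Macbeath regions of convex geometry~\cite{BL88}, and
hierarchies of such regions appear in~\cite{AFM17}. The key estimate is
Lemma~\ref{lem:volume}, which bounds the number of polydiscs in terms of $V$.
Its proof uses the gradient of a logarithmic Laplace transform, a classical way
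of expressing volumes~\cite{G90}. Section~\ref{sec:solve} solves the local
systems and chooses the perturbation. That choice is an algorithmic form of
Donaldson's method of successively smaller perturbations~\cite{D96}, and it
rests on a quantitative Sard lemma in the manner of Yomdin~\cite{Y83}.

\section{Evaluation of Laurent polynomials on polydiscs}
\label{sec:evaluate}

We may assume that $b$ exceeds any given constant depending on $d$, and we do
so without further comment. The norm $|\cdot|$ on vectors is Euclidean.

Let $A_0$ consist of $d+1$ affinely independent points of
$A_1\cup\dots\cup A_d$, and let $P_0$ be its convex hull. A \emph{term} is a
pair $(i,\alpha)$ with $0\le i\le d$ and $\alpha\in A_i$. There are $N=O(V)$
terms. Each has an integer \emph{height} $h_{i\alpha}$ with
$|h_{i\alpha}|\le2^{b+1}$, and $h_{0\alpha}=0$. For a $b$-bit system we choose
the heights so that
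\begin{equation}\label{eq:heights}
  e^{h_{i\alpha}-3}\le|a_{i\alpha}|\le e^{h_{i\alpha}-1}.
\end{equation}
More generally, a system of the form~\eqref{eq:system} is \emph{admissible} for
given heights if $|a_{i\alpha}|\le e^{h_{i\alpha}}$ and each
$a_{i\alpha}e^{-h_{i\alpha}}$ can be approximated within $2^{-k}$ in time
$(b+k)^{O(1)}$.

We write $u=\re w$. Let $\ell_0$ be the power of two in $[b^4,2b^4)$, and put
\[
  \kappa=24\,d\,2^d,\quad \theta=\frac{4\kappa}{\ell_0},\quad
  R=2^{(d+1)b},\quad \Omega=[-R,R]^d,\quad \ell_1=2^{2b}R.
\]
A \emph{level} is a power of two between $\ell_0$ and $\ell_1$.

\subsection{Cells adapted to the dominant terms}

For $u\in\RR^d$ let
\[
  \phi_i(u)=\max_{\alpha\in A_i}\bigl(h_{i\alpha}+\ip\alpha u\bigr),\qquad
  \gamma_{i\alpha}(u)=\phi_i(u)-h_{i\alpha}-\ip\alpha u .
\]
We call $\gamma_{i\alpha}(u)\ge0$ the \emph{gap} of the term. A term with gap
$0$ is \emph{dominant}. We omit the index $i$ when it is clear. For a level
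$\ell$, define
\begin{equation}\label{eq:norm}
  \|y\|_{u,\ell}=\max_{0\le i\le d}\ \max_{\alpha,\beta\in A_i}\
  \frac{|\ip{\alpha-\beta}y|}{\ell+\gamma_{i\alpha}(u)+\gamma_{i\beta}(u)} .
\end{equation}
This is a norm on $\RR^d$, thanks to $A_0$. It satisfies
$\|y\|_{u,2\ell}\le\|y\|_{u,\ell}\le2\|y\|_{u,2\ell}$. We write
$\Ball_\ell(u,r)=\{u+y:\|y\|_{u,\ell}\le r\}$.

\begin{lemma}\label{lem:slow}
Let $u'\in\Ball_\ell(u,r)$ with $r\le1/4$. Then every term satisfies
\[
  |\gamma_\alpha(u')-\gamma_\alpha(u)|\le r\bigl(\ell+\gamma_\alpha(u)\bigr).
\]
In passing from $u$ to $u'$, each denominator in~\eqref{eq:norm} is multiplied
by a factor in $[1/2,3/2]$. In particular, the norms at $u$ and $u'$ agree
within a factor $2$.
\end{lemma}
\begin{proof}
We have
$\gamma_\alpha(u')-\gamma_\alpha(u)=
\max_\beta\bigl(\ip{\beta-\alpha}{u'-u}-\gamma_\beta(u)\bigr)$. Every
expression in this maximum is at most $r(\ell+\gamma_\alpha(u))$. For $\beta$
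dominant at $u$, it is at least $-r(\ell+\gamma_\alpha(u))$. Hence a
denominator changes by at most $2r$ times its value. \qed
\end{proof}

A \emph{frame} at $(u,\ell)$ is a choice of $d$ of the pairs occurring
in~\eqref{eq:norm}, with differences $v_j=\alpha_j-\beta_j$ and denominators
$s_j$, such that
\begin{equation}\label{eq:frame}
  \|y\|_{u,\ell}\le\kappa\max_{1\le j\le d}\frac{|\ip{v_j}y|}{s_j}
  \qquad\text{for all }y\in\RR^d .
\end{equation}
Its \emph{index} is the positive integer $D=|\det(v_1,\dots,v_d)|$. Its
\emph{cell} is the parallelepiped
\[
  E=\{u+y:\ |\ip{v_j}y|\le\theta s_j/\kappa\text{ for all }j\},
\]
so that $\Ball_\ell(u,\theta/\kappa)\subset E\subset\Ball_\ell(u,\theta)$. We
write $u_E$ and $D_E$ for the center and the index of $E$. The index will
measure all the work done on a cell.

\begin{lemma}\label{lem:few}
If there is a frame of index $D$ at $(u,\ell)$ and $K\ge1$, then $O(K^dD)$
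terms have gap at most $K\ell$ at $u$.
\end{lemma}
\begin{proof}
Let $\alpha\in A_i$ be such a term and let $\beta\in A_i$ be dominant. Since
$s_j\ge\ell$, Equation~\eqref{eq:frame} gives
$|\ip{\alpha-\beta}y|\le(K+1)\kappa\max_j|\ip{v_j}y|$ for all $y$. So the
coordinates of $\alpha-\beta$ in the basis $(v_j)$ are $O(K)$. Each half-open
fundamental parallelepiped of this basis contains $D$ points of $\ZZ^d$. \qed
\end{proof}

A single index can be of order $V$. The next lemma shows that the sum of the
indices over separated centers is not much larger.

\begin{lemma}\label{lem:volume}
Let $\ell$ be a level and $0<r\le1/4$. Consider points $u\in\Omega$ whose balls
$\Ball_\ell(u,r)$ are pairwise disjoint, each with a frame at $(u,\ell)$. The
sum of their indices is $O((b/r)^dV)$.
\end{lemma}
\begin{proof}
Let $\hat h_i$ be the least concave function on $P_i$ with
$\hat h_i(\alpha)\ge h_{i\alpha}$ for $\alpha\in A_i$. For $m>0$ define
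\[
  \psi_{i,m}(u)=m\log\int_{P_i}
  \exp\Bigl(\frac{\hat h_i(p)+\ip pu}m\Bigr)\,dp,
\]
where $dp$ is Lebesgue measure on the affine hull of $P_i$. Fix $u$, and let
$X$ be a random point of $P_i$ with density proportional to $e^{-g}$, where
\[
  g(p)=\bigl(\phi_i(u)-\hat h_i(p)-\ip pu\bigr)/m .
\]
The gradient of $\psi_{i,m}$ at $u$ is the mean $\bar p\in P$ of $X$. Its
Hessian is the covariance matrix of $X$ divided by $m$.

The function $g$ is convex and nonnegative. Suppose that
$\gamma_\alpha(u)\le m$, so that $g(\alpha)\le1$. Whenever
$2p-\alpha\in P_i$, convexity gives
$g(2p-\alpha)\ge2g(p)-1\ge g(p)-1$. Thus the density of $(X+\alpha)/2$ is at
most $2^de$ times that of $X$. For every $y$, it follows that
\[
  \tfrac14\ip{\alpha-\bar p}y^2
  \le\mathbb E\,\ip{\tfrac12(X+\alpha)-\bar p}y^2
  \le2^de\Var\ip Xy .
\]
Applying this to two terms $\alpha,\beta\in A_i$, we obtain
\begin{equation}\label{eq:hessian}
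  \nabla^2\psi_{i,m}(u)\succeq
  \frac{(\alpha-\beta)(\alpha-\beta)^T}{2^{d+4}e\,m}
  \qquad\text{if }\gamma_\alpha(u),\gamma_\beta(u)\le m .
\end{equation}

Let $\Psi$ be the sum of the $\psi_{i,m}$ over $0\le i\le d$ and over the
powers of two $m$ with $1\le m\le16\ell_1$. There are $q=O(b)$ summands, so
$\nabla\Psi$ takes its values in $qP$. The Hessian of $\Psi$ is positive
definite, because $P_0$ has dimension $d$. Hence $\nabla\Psi$ is injective, and
\begin{equation}\label{eq:mass}
  \int_{\RR^d}\det\nabla^2\Psi\le q^d\vol(P).
\end{equation}

Now take one of the given balls, with its frame. Gaps on $\Omega$ are at most
$\ell_1$, so $s_j\le3\ell_1$. By Lemma~\ref{lem:slow}, the gaps of $\alpha_j$
and $\beta_j$ are at most $3s_j/2$ throughout the ball. Use~\eqref{eq:hessian}
with the power of two $m\in[3s_j/2,3s_j)$, and average over $j$. For a constant
$c>0$, we get on the ball
\[
  \nabla^2\Psi\succeq c\sum_{j=1}^d\frac{v_jv_j^T}{s_j},
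  \qquad\text{hence}\qquad
  \det\nabla^2\Psi\ge\frac{c^dD^2}{s_1\cdots s_d}.
\]
By~\eqref{eq:frame}, the ball has volume at least
$(2r/\kappa)^ds_1\cdots s_d/D$. It therefore contributes at least
$(2cr/\kappa)^dD$ to the integral~\eqref{eq:mass}. \qed
\end{proof}

\subsection{Construction of the cover}

We cannot afford to scan all the terms for each cell.
Algorithm~\ref{alg:cover} therefore goes through the levels in decreasing
order, and builds each cell from data stored in the cells above it.

\begin{algorithm}
\caption{Covering $\Omega$ by cells}
\label{alg:cover}
\begin{algorithmic}
\Function{Cover}{$(A_i)$, $(h_{i\alpha})$}
  \State create a cell of level $\ell_1$ with center $0$
  \For{$\ell$ in $\ell_1/2,\ell_1/4,\dots,\ell_0$}
    \For{each cell $E$ of level $2\ell$}
      \State cut $E$ into $(100\kappa)^d$ equal parallelepipeds homothetic to $E$
      \For{each piece $Y$ that meets $\Omega$}
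        \If{no cell of level $\ell$ created so far contains $Y\cap\Omega$}
          \State $u\gets$ a point of $Y\cap\Omega$, rounded to $2^{-2b}\ZZ^d$
          \State compute a frame at $(u,\ell)$ and create its cell
        \EndIf
      \EndFor
    \EndFor
  \EndFor
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cover}
Algorithm~\ref{alg:cover} can be run in time $Vb^{O(1)}$. The cells of each
level cover $\Omega$, and $\sum_ED_E=Vb^{O(1)}$. A cell of level $\ell_0$
containing a given $b^{O(1)}$-bit rational point of $\Omega$ is then found in
time $b^{O(1)}$. For $1\le K\le b^{O(1)}$, the terms with gap at most $K\ell_0$
at $u_E$ can be listed for all cells $E$ of level $\ell_0$ in total time
$Vb^{O(1)}$.
\end{lemma}
\begin{proof}
\emph{Covering and counting.} The top cell contains $\Omega$, since
$\|y\|_{0,\ell_1}\le d2^{1-b}$ on $\Omega$. Let $u$ be the center created for a
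piece $Y$ of $E$. Rounding moves a point by at most
$d2^{1-b}\le\theta/(100\kappa)$ in each of the norms~\eqref{eq:norm}. By
Lemma~\ref{lem:slow}, $\|\cdot\|_{u,\ell}\le4\|\cdot\|_{u_E,2\ell}$. The piece
$Y$ has diameter at most $2\theta/(100\kappa)$ in the latter norm, so
$Y\subset\Ball_\ell(u,\theta/(4\kappa))$. The new cell thus contains $Y$, and
each level covers $\Omega$.

Let $u'$ be an earlier center of level $\ell$. If $u$ were in
$\Ball_\ell(u',\theta/(2\kappa))$, then $Y$ would lie in
$\Ball_\ell(u',\theta/\kappa)$, and $u$ would not have been created. It follows
that the balls of radius $r=\theta/(10\kappa)$ around the centers of one level
are disjoint, since a common point would give $\|u-u'\|_{u',\ell}\le r+4r$.
There are $O(b)$ levels, so Lemma~\ref{lem:volume} gives
$\sum_ED_E=Vb^{O(1)}$. This also bounds the number of cells.

\emph{Searching.} Only $O(1)$ cells of level $m$ meet a ball
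$\Ball_m(x,2\theta)$. Indeed, the norms at their centers agree with the norm at
$x$ within a factor $4$, and we can compare the volumes of the disjoint balls
above. So each cell meets $O(1)$ cells of the next level down, and $O(1)$ cells
of each level above.

Link two cells of consecutive levels if they have a common point in $\Omega$.
Let $Z$ be a point or a newly created cell. A cell of level $m$ that meets
$Z\cap\Omega$ is linked to a cell of level $2m$ that meets $Z\cap\Omega$.
Descending from the top, we thus find all such cells in the completed levels by
solving $O(b)$ linear programs of bounded size. This locates points and creates
the links of a new cell. The test in the algorithm only involves cells linked
to $E$. All the numbers involved are rationals with $O(b)$ bits.

\emph{Lists.} The \emph{$K$-list} of a cell of level $m$ consists of the terms
with gap at most $Km$ at its center. If $u$ lies in this cell,
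Lemma~\ref{lem:slow} shows that
\begin{equation}\label{eq:inherit}
  \text{every term with gap at most $Km/2$ at $u$ is in the $K$-list.}
\end{equation}
The lists of the top cell contain all the terms. Give each other cell a
\emph{parent}, namely a cell of the next level up that contains its center $u$.
By~\eqref{eq:inherit}, scanning the $K$-list of the parent yields the values
$\phi_i(u)$ and the $K$-list of the cell. A parent has $O(1)$ children, so by
Lemma~\ref{lem:few} all $K$-lists cost $Vb^{O(1)}$. During the construction we
maintain the $1$-lists.

\emph{Frames.} For each cell and each $i$, choose a point $p_0\in A_i$ in the
$1$-list. Then choose $p_1,p_2,\dots$ among the points of $A_i$ in that list,
each as far as possible from the affine hull of the previous ones, until this
hull contains them all. Call the pairs $(p_j,p_0)$, $j\ge1$, \emph{marked}.
Write a listed point of $A_i$ as $p_0+\sum_jc_j(p_j-p_0)$. Projecting on the
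$j$-th Gram--Schmidt direction gives $|c_j|\le1+\sum_{l>j}|c_l|$, so
$\sum_j|c_j|\le2^d$. For listed $\alpha,\beta\in A_i$, we conclude that
\begin{equation}\label{eq:marked}
  |\ip{\alpha-\beta}y|\le2^{d+1}\max_j|\ip{p_j-p_0}y| .
\end{equation}

To compute a frame at $(u,\ell)$, find a cell $E_m$ containing $u$ at each
level $m\ge2\ell$, and collect their $O(b)$ marked pairs. Consider any pair
$(\alpha,\beta)$ in~\eqref{eq:norm}, with denominator $s$. Let $m$ be the least
level with $m\ge2s$, or $m=\ell_1$ if there is none. Then $m\le4s$. Both terms
are in the $1$-list of $E_m$, by~\eqref{eq:inherit} or because $E_m$ is the top
cell. The terms of this list have gap at most $5m/4$ at $u$, so the marked
pairs of $E_m$ have denominators at most $3m\le12s$ at $(u,\ell)$.

By~\eqref{eq:marked}, restricting~\eqref{eq:norm} to the collected pairs
therefore loses a factor at most $24\cdot2^d$. Choose $d$ of them that maximize
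$|\det(v_1/s_1,\dots,v_d/s_d)|$, by exhaustive search. By Cramer's rule, every
other collected vector $v/s$ has coordinates in $[-1,1]$ in this basis. This
loses a further factor $d$ and proves~\eqref{eq:frame}. For the top cell, the
same argument applies to its own marked pairs. \qed
\end{proof}

\subsection{Local approximations}

From now on, a cell means a cell of level $\ell_0$. For such a cell $E$, define
a real matrix $M_E$ by $\ip{v_j}{M_E\xi}=\theta s_j\xi_j/\kappa$, so that
$E=u_E+M_E[-1,1]^d$. The group
\[
  \Gamma_E=\{\omega\in\RR^d/2\pi\ZZ^d:\ \ip{v_j}\omega\in2\pi\ZZ
  \text{ for all }j\}
\]
has order $D_E$. Each $\omega\in\Gamma_E$ defines a \emph{chart}
\[
  w=u_E+\ii\omega+M_E\xi,\qquad\xi\in\CC^d .
\]
There are $Vb^{O(1)}$ charts in all. Let
$\Delta_r=\{\xi:|\xi_j|\le r\text{ for all }j\}$. Since
$\theta s_j/\kappa\ge4>\pi$, the images of $\Delta_2$ under the charts of $E$
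cover all $w$ with $\re w\in E$.

Let $\beta_i\in A_i$ be dominant at $u_E$. The \emph{local form} $F$ of a
system $f$ in a chart is given by
\[
  F_i(\xi)=f_i(e^w)\exp\bigl(-h_{i\beta_i}-\ip{\beta_i}w\bigr).
\]

\begin{lemma}\label{lem:models}
Let $f$ be admissible and $1\le k\le b^{O(1)}$. Then $|F|=O(N)$ on $\Delta_8$
in every chart. In total time $Vb^{O(1)}$, one can compute for every chart a
polynomial map $\hat F$ of degree $O(k+b)$, with coefficients of $b^{O(1)}$
bits, such that $|F-\hat F|\le2^{-k}$ on $\Delta_4$.
\end{lemma}
\begin{proof}
Write $\gamma_\alpha=\gamma_{i\alpha}(u_E)$. On $\Delta_8$ we have
$\re w\in\Ball_{\ell_0}(u_E,8\theta)$. So the term $\alpha$ contributes to
$F_i$ at most
\[
  \exp\bigl(-\gamma_\alpha+8\theta(\ell_0+\gamma_\alpha)\bigr)
  \le e^{32\kappa}e^{-\gamma_\alpha/2}
\]
in modulus. This proves the first claim. It also allows us to discard the terms
with $\gamma_\alpha>k\ell_0$. The $D_Eb^{O(1)}$ remaining terms are listed by
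Lemma~\ref{lem:cover}. By Cauchy's estimates on $\Delta_8$, we may truncate the
Taylor series of their sum at degree $O(k+b)$.

In the chart $\omega$, the coefficient of $\xi^\nu$ in this series is
\[
  \sum_\alpha a_{i\alpha}e^{-h_{i\alpha}}\,e^{-\gamma_\alpha}\,
  \frac{\bigl(M_E^T(\alpha-\beta_i)\bigr)^\nu}{\nu!}\;
  e^{\ii\ip{\alpha-\beta_i}\omega}.
\]
The entries of $M_E^T(\alpha-\beta_i)$ are at most
$\theta(\ell_0+\gamma_\alpha)=O(k)$ in absolute value, so $b^{O(1)}$ bits of
precision are enough. The last factor depends only on the class of
$\alpha-\beta_i$ in $\ZZ^d/\sum_j\ZZ v_j$. After grouping the terms by class,
the values for all $\omega\in\Gamma_E$ form one discrete Fourier transform on
this group of order $D_E$. The Smith normal form writes the group as a product
of at most $d$ cyclic groups, and fast transforms of arbitrary
length~\cite{S82} take time $D_Eb^{O(1)}$. It remains to sum over the
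$b^{O(1)}$ choices of $(i,\nu)$ and over the cells. \qed
\end{proof}

\begin{corollary}
Let $f$ be a $b$-bit system with $\dim P=d$. After a precomputation in time
$Vb^{O(1)}$, one can evaluate $f_i$ in time $b^{O(1)}$, with error at most
$2^{-b}\sum_\alpha|a_{i\alpha}z^\alpha|$, at any point $z$ whose coordinates
are nonzero $b$-bit floating-point numbers.
\end{corollary}
\begin{proof}
Compute $w$ to $b^2$ bits. Its real part lies in $\Omega$. Locate a cell, find
the chart by rounding the numbers $\ip{v_j}{\im w}/2\pi$, and evaluate
$\hat F_i$ with $k=2b$. By~\eqref{eq:heights}, the factor that turns $F_i$ into
$f_i$ has modulus at most $e^3|a_{i\beta_i}z^{\beta_i}|$. \qed
\end{proof}

\section{Application to root finding}
\label{sec:solve}

Each local problem has size $b^{O(1)}$, so we can treat it by cylindrical
algebraic decomposition~\cite{C75,BPR06}. We use the following facts. Consider
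a first-order formula over $\RR$ with rational coefficients and a bounded
number of variables. An equivalent quantifier-free formula can be computed in
time polynomial in the number, degrees and bit sizes of its polynomials. In
particular, the set it defines meets each line in polynomially many connected
components. If the set is finite, its points can be computed to $k$ bits in
time polynomial in the same parameters and $k$.

For a system $f$ and $u=\re w$, define the scaled residual and Jacobian
\[
  r_f(w)=\bigl(e^{-\phi_i(u)}f_i(z)\bigr)_i,\qquad
  J_f(w)=\bigl(e^{-\phi_i(u)}z_j\partial_jf_i(z)\bigr)_{i,j}.
\]
With $\smin$ denoting the smallest singular value, put
\[
  \tau_f(w)=|r_f(w)|+\smin(J_f(w)),\qquad
  \tau_F(\xi)=|F(\xi)|+\smin(F'(\xi)).
\]
For $t\in\RR^d$, the notation $f+tg$ stands for the system $(f_i+t_ig_i)_i$.
There is a number $\Lambda=2^{O(b)}$ such that the following hold for all
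admissible $f,g$ and all charts.
\begin{enumerate}
\item[(a)] The norms of $M_E$ and $M_E^{-1}$ are at most $\Lambda$. So are
those of $F''$ and $\hat F''$ on $\Delta_{7/2}$.
\item[(b)] On $\Delta_8$, we have
$\tau_f(w)/\Lambda\le\tau_F(\xi)\le\Lambda\tau_f(w)$.
\item[(c)] Everywhere, $|\tau_{f+tg}-\tau_f|\le\Lambda\max_i|t_i|$.
\end{enumerate}
Property (a) follows from Cramer's rule and Cauchy's estimates. The latter also
give $\|F'-\hat F'\|=O(2^{-k})$ on $\Delta_3$. For (b), we have $F=Qr_f$ and
$F'=Q(J_f-\diag(r_f)B)M_E$, where $B$ has rows $\beta_i$ and $Q$ is diagonal
with $|Q_{ii}|=e^{\gamma_{i\beta_i}(u)}\in[1,e^{32\kappa}]$. Property (c) holds
because each scaled term of $g$ has modulus at most $1$.

\subsection{Well-conditioned zeros}

We first show that the behavior of a system outside $\Omega$ is controlled by
its behavior inside.

\begin{lemma}\label{lem:far}
The number $\Lambda=2^{O(b)}$ can be chosen so that the following holds. Let
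$f$ be admissible and $\re w\notin\Omega$. There is a point $w'$ with
$\re w'\in\Omega$ such that
\[
  \max\bigl(\tau_f(w),\tau_f(w')\bigr)\le
  \Lambda\bigl(|r_f(w)|+e^{-2^b}\bigr).
\]
\end{lemma}
\begin{proof}
Let $\beta_i$ be dominant at $u=\re w$. Call a term \emph{near} if its gap at
$u$ is at most $2^b$. Consider the polyhedron of points $u'$ such that
\[
  h_{i\beta_i}-h_{i\alpha}+\ip{\beta_i-\alpha}{u'}\quad
  \begin{cases}
    {}=\gamma_{i\alpha}(u)&\text{for near terms},\\
    {}\ge2^b&\text{for the other terms}.
  \end{cases}
\]
It contains $u$. Its constraints have integer coefficients of size at most
$2^{b+1}$ and constants of size at most $2^{b+3}$. A minimal face is an affine
subspace, defined by turning some of the constraints into equations. By
Cramer's rule, this face contains a point $u'$ whose coordinates are at most
$d!\,2^{(b+1)(d-1)}2^{b+3}\le R$ in absolute value. Put $w'=u'+\ii\im w$.

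A scaled term $e^{-\phi_i}a_{i\alpha}z^\alpha$ has the same value at $w$ and
$w'$ if it is near. Otherwise it has modulus at most $e^{-2^b}$ at both points.
Thus $|r_f(w')|\le|r_f(w)|+2Ne^{-2^b}$. Since $u\notin\Omega$, we can form the
unit vector $y=(u-u')/|u-u'|$. It satisfies $\ip\alpha y=\ip{\beta_i}y$ for all
near terms. At both points, the $i$-th entry of $J_fy$ is therefore
$\ip{\beta_i}y$ times the $i$-th entry of $r_f$, up to an error
$2^{O(b)}e^{-2^b}$. The claim follows from $\smin(J_f)\le|J_fy|$. \qed
\end{proof}

\begin{lemma}\label{lem:solve}
Let $f$ be admissible and $\eta=2^{-k}$, where $b^2\le k\le b^{O(1)}$. In time
$Vb^{O(1)}$ one can isolate a set of simple zeros of $f$ that includes every
zero with $\smin(J_f)\ge\eta$. Each is listed once, by a point $\tilde w$ within
$\eta^7$ of it, and no other zero lies within $\eta^3$ of $\tilde w$.
\end{lemma}
\begin{proof}
We use the usual Newton estimate. Let $H$ be holomorphic, with
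$\|H''\|\le\Lambda$ on the ball of radius $\sigma/(2\Lambda)$ around $\xi$.
Suppose that $\smin(H'(\xi))\ge\sigma$ and $|H(\xi)|\le\sigma^2/(4\Lambda)$.
Then $x\mapsto x-H'(\xi)^{-1}H(x)$ maps this ball to itself with Lipschitz
constant $1/2$. So $H$ has exactly one zero in the ball. It lies within
$2|H(\xi)|/\sigma$ of $\xi$, and $\smin(H')\ge\sigma/2$ there.

Compute the maps $\hat F$ with error $\eta^{10}$. In each chart, the
semialgebraic set
\[
  Z=\{\xi\in\Delta_3:\ \hat F(\xi)=0,\ \smin(\hat F'(\xi))\ge\eta^2\}
\]
is discrete, hence finite. Compute its points, and their images $\tilde w$
under the chart with error at most $\eta^8$. This takes time $b^{O(1)}$ per
chart.

For $\xi\in Z$, apply the Newton estimate to $F$ with $\sigma=\eta^2/2$. It
gives a simple zero within $4\eta^8$ of $\xi$, and no other zero within
$\eta^2/(4\Lambda)$. By (a), and since $\Lambda\le\eta^{-1/10}$, the point
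$\tilde w$ has the stated properties.

Conversely, take a zero with $\smin(J_f)\ge\eta$. By Lemma~\ref{lem:far} its
real part lies in $\Omega$, so it lies in $\Delta_2$ in some chart. There
$\smin(F')\ge\eta/\Lambda$ by (b). The Newton estimate for $\hat F$ with
$\sigma=2\eta^2$ gives a point of $Z$ within $\eta^8$. By uniqueness, this
point represents the given zero.

Two computed points are within $2\eta^7$ if they represent the same zero, and
at least $\eta^3/2$ apart otherwise. We remove repetitions by storing the
points in a search tree indexed by the cubes of a periodic grid of mesh about
$\eta^5$, and inspecting neighboring cubes at each insertion. \qed
\end{proof}

\begin{remark}\label{rem:symmetry}
Suppose that the zero set is invariant under $w\mapsto\bar w$, under
$w\mapsto-\bar w$, or under a sign change of some $w_j$. These maps are
isometries. The last test in the proof therefore also decides whether such a
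map sends a listed zero to itself, or to a given listed zero.
\end{remark}

\begin{proof}[of Theorem~\ref{thm:forward}]
By~\eqref{eq:heights}, we have
$\sum_\alpha|a_{i\alpha}z^\alpha|\ge e^{\phi_i(u)-3}$. So a zero of condition
number at most $2^b$ has $\smin(J_f)\ge e^{-3}2^{-b}$. Apply
Lemma~\ref{lem:solve} with $k=b^2$. \qed
\end{proof}

\subsection{All the zeros of a nearby system}

We now perturb the system so that $\tau\ge2^{-b^{O(1)}}$ over all of $\Omega$.
The first lemma shows that few real parameters are bad for a given chart. It is
important that the loss is only polynomial in the degree of the local
approximations, since this degree grows with the precision.

\begin{lemma}\label{lem:sard}
Let $\hat F,\hat G:\CC^d\to\CC^d$ be polynomial maps of degree and bit size
$b^{O(1)}$, with $|\hat G_i|\ge\mu>0$ on $\Delta_2$ for all $i$. Let
$\delta,\eta>0$ be rationals with $b^{O(1)}$ bits. The set
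\begin{equation}\label{eq:bad}
  X=\{t\in[0,\delta]^d:\ \tau_{\hat F+t\hat G}(\xi)\le\eta
  \text{ for some }\xi\in\Delta_2\}
\end{equation}
has volume at most $b^{O(1)}\,\eta\,\delta^{d-1}/\mu$.
\end{lemma}
\begin{proof}
For $t\in X$, the points $\xi$ in~\eqref{eq:bad} form a compact subset of
$\RR^{2d}$. Let $\xi(t)$ be its lexicographically smallest point, and let
$\rho(t)=(\hat F+t\hat G)(\xi(t))$, so that $|\rho|\le\eta$. Both maps are
defined by formulas of size $b^{O(1)}$ with a bounded number of variables.
Being semialgebraic, they are $C^1$ on an open set $X'\subset X$ with
$\vol(X\setminus X')=0$.

Let $\chi$ be the real or imaginary part of a coordinate of $\xi$ or $\rho$. On
a line parallel to the $j$-th axis, each level set of $\chi$ has $b^{O(1)}$
components. A point where $\partial_j\chi\ne0$ is isolated in its level set. By
a change of variable, the integral of $|\partial_j\chi|$ over the part of the
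line in $X'$ is thus at most $b^{O(1)}\sup|\chi|$. Let $\partial\xi$ and
$\partial\rho$ be the complex $d\times d$ matrices of partial derivatives with
respect to $t$. By Fubini's theorem,
\begin{equation}\label{eq:variation}
  \int_{X'}\|\partial\xi\|\le b^{O(1)}\delta^{d-1},\qquad
  \int_{X'}\|\partial\rho\|\le b^{O(1)}\eta\,\delta^{d-1}.
\end{equation}

The chain rule gives
$\partial\rho=J\,\partial\xi+\diag(\hat G_i(\xi))$, where
$J=(\hat F+t\hat G)'(\xi)$. Since $\smin(J)\le\eta$, there is a unit row vector
$y$ with $|yJ|\le\eta$. Multiplying by $y$ on the left, we get
$\mu\le\|\partial\rho\|+\eta\|\partial\xi\|$ on $X'$. Integrate this inequality
and use~\eqref{eq:variation}. \qed
\end{proof}

The next lemma avoids many such sets at once, without forming their union.

\begin{lemma}\label{lem:avoid}
Consider $L\le2^{O(b)}$ subsets of $[0,1]^d$, each of volume less than
$2^{-db^2}$. Suppose that each is given by a formula with a bounded number of
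variables, whose size and degrees are $b^{O(1)}$. One can find in time
$Lb^{O(1)}$ a point of $[0,1]^d\cap2^{-b^2}\ZZ^d$ outside all of them.
\end{lemma}
\begin{proof}
Put $\varrho=2^{-b^2}$. For each set $X$, let $X_d=X$. Let $X_{j-1}$ be the set
of $(t_1,\dots,t_{j-1})$ above which the fiber of $X_j$ contains a closed
interval of length $\varrho$. These sets have formulas of the same kind. By
Fubini's theorem, $\vol_{j-1}(X_{j-1})\le\vol_j(X_j)/\varrho$. Hence $X_0$ is
empty.

Suppose that $(t_1,\dots,t_{j-1})$ has been chosen outside all the sets
$X_{j-1}$. The fiber of each $X_j$ above this point has $b^{O(1)}$ components,
and each component contains at most one point of $\varrho\ZZ$. Univariate root
isolation lists these points. There are $Lb^{O(1)}<1/\varrho$ of them in all.
After sorting them, we find a grid value $t_j\in[0,1]$ such that
$(t_1,\dots,t_j)$ lies outside all the $X_j$. \qed
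\end{proof}

We say that an admissible system $g$ \emph{serves} a cell $E$ if
\begin{equation}\label{eq:serves}
  |g_i(e^w)|\ge2^{-b^5}e^{\phi_i(u)}\qquad
  \text{for $1\le i\le d$ and $u=\re w\in\Ball_{\ell_0}(u_E,2\theta)$}.
\end{equation}
Algorithm~\ref{alg:solve} takes a short list of systems such that each cell is
served by one of them. It uses the parameters
\[
  \delta_c=2^{-2cb^6},\qquad\eta_c=2^{-b^6}\delta_c,
\]
so that each round is too small to undo the previous ones.

\begin{algorithm}
\caption{Isolating all the zeros of a nearby system}
\label{alg:solve}
\begin{algorithmic}
\Require each cell is assigned an index $c\le m$ such that $g^{(c)}$ serves it
\Function{PerturbAndSolve}{$f$, $g^{(1)},\dots,g^{(m)}$}
  \State $\tilde f\gets f$
  \For{$c$ in $1,\dots,m$}
    \State compute the approximations $\hat F,\hat G$ of
           $\tilde f,g^{(c)}$ with error $\delta_{m+1}$
    \For{each chart of a cell assigned to $c$}
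      \State form the set~\eqref{eq:bad} with $\delta=\delta_c$ and $\eta=\eta_c$
    \EndFor
    \State $t^{(c)}\gets$ a point of $[0,\delta_c]^d$ outside all these sets
    \State $\tilde f\gets\tilde f+t^{(c)}g^{(c)}$
  \EndFor
  \State apply Lemma~\ref{lem:solve} to $\tilde f$ with $\eta=\delta_{m+1}$
  \State \Return the vectors $t^{(c)}$ and the isolated zeros
\EndFunction
\end{algorithmic}
\end{algorithm}

To count the zeros we use Bernstein's second theorem~\cite{B75}. Let $f_i$ have
Newton polytope $P_i$. For $\nu\in\RR^d\setminus\{0\}$, let $f_i^\nu$ be the
sum of the terms of $f_i$ whose exponents maximize $\ip\cdot\nu$ on $P_i$. The
theorem says that if none of the systems $f^\nu$ has a zero in $(\CC^*)^d$,
then $f$ has exactly $\MV(P_1,\dots,P_d)$ zeros, counted with multiplicity.

\begin{lemma}\label{lem:perturb}
Let $f$ be admissible, with $|a_{i\alpha}|\le e^{h_{i\alpha}-1}$. Suppose that
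$m\le b^{O(1)}$ and that each cell is assigned a system $g^{(c)}$, $c\le m$,
that serves it. Then Algorithm~\ref{alg:solve} runs in time $Vb^{O(1)}$. All
the zeros of $\tilde f$ are simple, and the algorithm isolates all of them. If
each $\tilde f_i$ has Newton polytope $P_i$, their number is
$\MV(P_1,\dots,P_d)$.
\end{lemma}
\begin{proof}
Since $\sum_c\delta_c\le2\delta_1$, all the intermediate systems are
admissible. The approximations have $2(m+1)b^6=b^{O(1)}$ correct bits, so
Lemma~\ref{lem:models} applies. Note that this precision is fixed in advance.

In round $c$, Equation~\eqref{eq:serves} gives $|\hat G_i|\ge2^{-b^5-1}$ on
$\Delta_2$ in the charts considered. By Lemma~\ref{lem:sard}, each bad set
fills a fraction of $[0,\delta_c]^d$ that is at most
\[
  b^{O(1)}\,2^{b^5+1}\,2^{-b^6}<2^{-db^2}.
\]
After rescaling, Lemma~\ref{lem:avoid} finds $t^{(c)}$ in time $Vb^{O(1)}$.
This proves the time bound.

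At the end of round $c$, the local forms of $\tilde f$ in these charts have
$\tau\ge\eta_c/2$ on $\Delta_2$. By (b), we have
$\tau_{\tilde f}\ge\eta_c/(2\Lambda)$ over the cells assigned to $c$. By (c),
the later rounds change $\tau_{\tilde f}$ by at most
$2\Lambda\delta_{c+1}\le\eta_c/(4\Lambda)$. Put $\eta=\delta_{m+1}$, which is
at most $\eta_c/(4\Lambda)$. The final system satisfies
\[
  \tau_{\tilde f}(w)\ge\eta\quad\text{if }\re w\in\Omega,\qquad
  |r_{\tilde f}(w)|\ge\frac\eta{2\Lambda}\quad\text{if }\re w\notin\Omega,
\]
where the second inequality follows from the first by Lemma~\ref{lem:far}. So
every zero has $\smin(J_{\tilde f})\ge\eta$, and Lemma~\ref{lem:solve} finds
it.

Finally, suppose that $\tilde f^\nu$ vanishes at $e^w$ for some $\nu\ne0$. It
then vanishes at $e^{w+s\nu}$ for all real $s$, and the other scaled terms tend
to $0$ as $s\to+\infty$. Hence $r_{\tilde f}(w+s\nu)\to0$, which contradicts
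the second inequality. Bernstein's theorem gives the number of zeros. \qed
\end{proof}

It remains to find the systems $g^{(c)}$. To keep the relative change of each
coefficient small, we take sums of some of the terms of $f$. The selection
below is a derandomized sampling argument of the kind used for broadcasting in
radio networks~\cite{CW91}.

\begin{lemma}\label{lem:select}
Let $f$ be a $b$-bit system with heights~\eqref{eq:heights}. In time
$Vb^{O(1)}$, one can compute $O(b^{2d})$ systems of the form
$g_i=\sum_{\alpha\in S_i}a_{i\alpha}z^\alpha$ with $S_i\subset A_i$, and assign
to each cell one of them that serves it.
\end{lemma}
\begin{proof}
Fix $i$. For a cell $E$, consider the sets
$\{\alpha\in A_i:\gamma_\alpha(u_E)\le jb^2\}$ for $j=0,1,\dots$. They are
nonempty and have at most $2^{d(b+1)}$ elements. So for some $j\le d(b+1)$, the
sets $U_E'\subset U_E$ of ranks $j$ and $j+1$ satisfy $|U_E|\le2|U_E'|$. Since
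$(j+1)b^2\le\ell_0$, Lemmas~\ref{lem:few} and~\ref{lem:cover} provide these
sets and show that $\sum_E|U_E|=Vb^{O(1)}$.

Say that $S\subset A_i$ \emph{selects} $E$ if $S\cap U_E$ is a single element,
and this element lies in $U_E'$. Suppose that this holds. By
Lemma~\ref{lem:slow}, on $\Ball_{\ell_0}(u_E,2\theta)$ the selected term has
gap at most $jb^2+16\kappa$, and all other terms of $S$ have gap at least
$(j+1)b^2-16\kappa$. By~\eqref{eq:heights}, we then have
\[
  e^{-\phi_i(u)}\Bigl|\sum_{\alpha\in S}a_{i\alpha}z^\alpha\Bigr|
  \ge e^{-jb^2}\bigl(e^{-3-16\kappa}-Ne^{-b^2+16\kappa}\bigr)\ge2^{-b^5}.
\]
It is therefore enough to find, for each $i$, a family of $O(b^2)$ sets such
that every cell is selected by one of them, and then to form all $d$-tuples.

Divide the cells into $O(b)$ classes according to the integer $l$ with
$2^{l-1}<|U_E|\le2^l$. For one class, let $S$ contain each $\alpha$
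independently with probability $p=2^{-l-3}$, and put
\[
  W_E=|S\cap U_E'|-|S\cap U_E|\,\bigl(|S\cap U_E|-1\bigr).
\]
Then $W_E=1$ if $S$ selects $E$, and $W_E\le0$ otherwise. With
$x=p|U_E|\in(1/16,1/8]$, we have $\mathbb E\,W_E\ge x/2-x^2\ge1/40$.

Now decide the membership of the elements $\alpha$ one at a time, without ever
decreasing the conditional expectation of $\sum_EW_E$. The conditional
expectation of $W_E$ depends only on the numbers of chosen and of undecided
elements in $U_E'$ and $U_E$. A decision affects only the cells with
$\alpha\in U_E$, so the whole pass takes time $Vb^{O(1)}$. The resulting set
selects at least $1/40$ of the cells of the class. Remove them and repeat.
After $O(b)$ passes the class is empty. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:backward}]
Choose heights satisfying~\eqref{eq:heights}, run Algorithm~\ref{alg:cover},
and run Algorithm~\ref{alg:solve} with the systems of Lemma~\ref{lem:select}.
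Each coefficient $a_{i\alpha}$ is multiplied by $1+\varepsilon_{i\alpha}$,
where $\varepsilon_{i\alpha}$ is a sum of some of the $t_i^{(c)}$. Thus
$0\le\varepsilon_{i\alpha}\le2\delta_1\le2^{-b}$, and the Newton polytopes do
not change. Lemma~\ref{lem:perturb} gives the zeros and their number. If $f$ is
real, so is $\tilde f$. Its real zeros are those fixed by $w\mapsto\bar w$, and
Remark~\ref{rem:symmetry} identifies them. \qed
\end{proof}

\subsection{Chebyshev series}

The substitution $x_j=(z_j+z_j^{-1})/2=\cosh w_j$ turns~\eqref{eq:cheb} into a
Laurent system. The perturbation must now preserve the symmetries
$z_j\mapsto z_j^{-1}$, so we replace Lemma~\ref{lem:select} by an explicit
choice.

\begin{proof}[of Theorem~\ref{thm:cheb}]
First move the coefficient of $T_n(x_1)\cdots T_n(x_d)$ in $p_i$ away from $0$
by $2^{-b-1}\|p_i\|$. Let $f$ be the Laurent system obtained by the
substitution. The coefficients of $f_i$ have modulus at most $\|p_i\|$. Take
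$A_i=\{-n,\dots,n\}^d$, and give all its points the same integer height $h_i$,
with $e^{h_i-3}\le\|p_i\|\le e^{h_i-1}$. Then
\[
  V=d!\,(2n)^d,\qquad\phi_i(u)=h_i+n\sum_{j=1}^d|u_j| .
\]

For $I\subset\{1,\dots,d\}$, consider the admissible system
\[
  g_i^I=\|p_i\|\prod_{j\in I}T_n(x_j)=\|p_i\|\prod_{j\in I}\cosh(nw_j).
\]
We claim that a cell $E$ is served by $g^I$ for
$I=\{j:n|u_{E,j}|\ge\ell_0\}$. Let $u\in\Ball_{\ell_0}(u_E,2\theta)$.
Apply~\eqref{eq:norm} to a corner of the cube that is dominant at $u_E$ and to
its reflection in the $j$-th coordinate, whose gap is $2n|u_{E,j}|$. This gives
\[
  n|u_j-u_{E,j}|\le\theta\bigl(\ell_0+2n|u_{E,j}|\bigr).
\]
For $j\in I$ we deduce $n|u_j|\ge1$, and so
$|\cosh(nw_j)|\ge\sinh(n|u_j|)\ge e^{n|u_j|}/4$. For $j\notin I$ we deduce
$n|u_j|\le2\ell_0$. Hence
$|g_i^I|\ge e^{-3}4^{-d}e^{-2d\ell_0}e^{\phi_i(u)}$, which
implies~\eqref{eq:serves}.

Run Algorithms~\ref{alg:cover} and~\ref{alg:solve} with these $2^d$ systems.
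This changes only the Chebyshev coefficients indexed by $\{0,n\}^d$, each by a
real amount at most $\delta_1\|p_i\|$. The total correction is at most
$2^{-b}\|p_i\|$, and the leading coefficient remains nonzero. So each
$\tilde f_i$ has Newton polytope $[-n,n]^d$. By Lemma~\ref{lem:perturb}, the
system $\tilde f$ has exactly $d!\,(2n)^d$ zeros, all simple, and they are
isolated in time $n^db^{O(1)}$.

The $j$-th column of the Jacobian vanishes where $z_j=\pm1$, so no zero has
such a coordinate. The map $z\mapsto x$ is therefore locally invertible at the
zeros, and it sends them $2^d$ to one onto the solutions of the corrected
Chebyshev system. There are thus $d!\,n^d$ solutions, all simple. By
Remark~\ref{rem:symmetry} and the search tree of Lemma~\ref{lem:solve}, we keep
one zero in each orbit of the sign changes of $w$. Since
$|\sinh w_j|\le1+|x_j|$, the point $(\cosh\tilde w_j)_j$ has the required
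accuracy. Finally, $x\in[-1,1]^d$ exactly when $\re w=0$, that is, when the
zero is fixed by $w\mapsto-\bar w$. This map preserves the zero set because the
corrected series are real, so Remark~\ref{rem:symmetry} applies again. \qed
\end{proof}

\end{document}
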